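# Optimal linear smoothing of a two-state portfolio: a critical return level for the survival time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the single-asset model of Ma and Smith. An iid Gaussian signal, having correlation $\rho$ with the return, is smoothed and passed through a symmetric no-trade zone to give a position of one unit long or short. The goal is to maximize the expected survival time of the position at a given return level $c$. Ma and Smith showed that among exponential moving averages it is locally optimal not to smooth. We admit every causal linear filter. Local optimality then fails at every level $0<c<\rho\sqrt{2/\pi}$, already for filters with two lags. We prove that the optimal survival time is finite exactly when $c>\rho/\sqrt\pi$, and we find its blow-up rate. At and below this level we solve the problem for filters of memory $N\to\infty$, including the leading constant. An asymptotically optimal strategy has no no-trade zone and adds a half-sine average of the past to the current signal. These gains concern the survival time as Ma and Smith define it, and not the long-run trading frequency.

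## 1. Introduction

A portfolio manager who wants to hold positions longer can ignore weak signals or can average the signal over time. The first device is the no-trade zone, which goes back to Magill and Constantinides [10]. Its optimality for capped positions and linear costs was studied in [6]. The second is related to the gradual trading of Gârleanu and Pedersen [5].

Ma and Smith [8] compared the two devices in a model with two positions and an exponential moving average (EMA). They maximized an expected survival time $H$ at a fixed return, and proved that the raw signal with a no-trade zone is a local optimum. They also expected it to beat stronger exponential smoothing. Their later paper [9] treats returns that depend on lags of the signal. Wildi [15] optimizes over linear filters of a given length, for the mean time between sign changes. That quantity depends only on the first autocorrelation, whereas $H$ depends on all of them.

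The tail of the survival time is a persistence probability of a stationary Gaussian sequence. For strongly correlated sequences these are studied in [2], [3] and [4]. The closest result is due to Feldheim, Feldheim and Muirhead [4, Example 2]. If the spectral measure $\mu$ has an atom at zero and no singular continuous part, the probability of staying positive for $n$ steps is $n^{-\|\mu_{ac}\|/\mu(\{0\})+o(1)}$. Finer estimates are known for equicorrelated sequences [11], [13]. These asymptotics concern a fixed process. We need a bound that holds uniformly over filters and thresholds, is exact up to a factor $1+o(1)$, and assumes only a lower bound on the return.

In this paper we determine how much $H$ can be improved by arbitrary linear smoothing. The optimality of the raw signal does not survive a second lag. The possible gain is bounded if the manager demands more than $1/\sqrt2$ of the largest attainable return, and is unbounded otherwise. Our filters are not EMAs, and we make no claim about the problem restricted to that family.

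**Remark 1.** The survival time of [8] starts at a typical time when the signal is above the threshold, which need not be the time of a trade. It therefore gives extra weight to long holding periods, and our examples exploit this. For the long-run number of trades the raw signal remains optimal; see Remark 2.

## 2. Problem Formulation

Let $X_t,\varepsilon_t$, $t\in\mathbb Z$, be independent standard Gaussians. The return is $Y_t=\rho X_t+\sqrt{1-\rho^2}\,\varepsilon_t$, where $0<\rho<1$. We write $F$ and $f$ for the standard Gaussian cdf and pdf, and put $\phi(x)=e^{-x^2/2}$. The letters $\xi,\xi'$ denote independent standard Gaussians.

### 2.1. Constraining the signal

**Definition 1 (Filter).** A filter is a real sequence $a=(a_0,a_1,\dots)$ with $\sum a_k^2=1$. The smoothed signal is $\tilde X_t=\sum_{k\ge0}a_kX_{t-k}$. The filter has memory $N$ if $a_k=0$ for $k>N$.

The weights may have either sign. The EMA is the case $a_k=\sqrt{1-\alpha^2}\,\alpha^k$.

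### 2.2. Constraining the portfolio

**Definition 2 (Strategy).** A strategy is a filter $a$ together with a threshold $\eta\ge0$. Its position $W_t$ is the sign of $\tilde X_s$ at the last time $s\le t$ with $|\tilde X_s|>\eta$.

Such a time exists almost surely, by ergodicity. Almost surely $W_t=\operatorname{sign}(\tilde X_t+\eta W_{t-1})$, which is the rule of [8].

### 2.3. The optimization problem

**Definition 3 (Correlation and survival time).** Let $\tau=\inf\{t\ge1:\tilde X_t\le-\eta\}$, and put
$$K(a,\eta)=\mathbb E[W_tY_t],\qquad S_n(a,\eta)=\mathbb P(\tau>n\mid\tilde X_0>\eta),$$
$$H(a,\eta)=\mathbb E[\tau\mid\tilde X_0>\eta]=\sum_{n\ge0}S_n(a,\eta).$$

For an EMA, $K$ and $H$ are the functions of [8]. The largest possible value of $K$ is $c_{\max}=\rho\,\mathbb E|X_t|=\rho\sqrt{2/\pi}$.

**Optimization Problem 1.** Given $0<c<c_{\max}$, call a strategy *feasible* if $K\ge c$. Find the supremum $V(c)$ of $H$ over feasible strategies, and the supremum $V_N(c)$ over feasible strategies of memory $N$.

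Throughout, we use the notation
$$\gamma=\frac c{c_{\max}},\qquad \beta=\frac{\gamma^2}{1-\gamma^2},\qquad b=\beta^{-1/2},\qquad c_*=\frac\rho{\sqrt\pi}.$$
Thus $\gamma=(1+b^2)^{-1/2}$, and $c=c_*$ corresponds to $\beta=1$. The local optimum of [8] is the raw signal with threshold $\eta_0=\sqrt{2\log(1/\gamma)}$. It has $K=c$ and $H=1/F(-\eta_0)$.

## 3. Main results

The *half-sine strategy* of memory $N$ is
$$\eta=0,\qquad a_0=\gamma,\qquad a_k=\sqrt{\frac{2(1-\gamma^2)}{N+1}}\,\sin\frac{\pi k}{N+1}\quad(1\le k\le N).\tag{1}$$

**Theorem 1.** *The value $V(c)$ is finite if and only if $c>c_*$. More precisely:*

1. *As $c\downarrow c_*$, we have $V(c)\sim\dfrac{c_*}{2(c-c_*)}$.*
2. *As $N\to\infty$, we have $V_N(c_*)\sim2\log N$.*
3. *For fixed $0<c<c_*$, as $N\to\infty$,*
$$V_N(c)\sim\sqrt{\frac2\pi}\,\Gamma(1+\beta)\,I_\beta\left(\frac N{(2\pi)^{3/2}\log N}\right)^{1-\beta},\qquad I_\beta=\iint_{x<y}\Big(\int_x^ye^{z^2/2}dz\Big)^{-\beta}dx\,dy.$$

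*In cases 2 and 3, the strategy (1) is feasible and has $H\sim V_N(c)$.*

By Jensen's inequality the inner integral is at least $(y-x)e^{(x^2+xy+y^2)/6}$, so $I_\beta$ is finite for $0<\beta<1$.

Theorem 1 rests on a sharp bound for the probability of a long survival. For $s>0$ and real $n>1$, put
$$p_n(s)=s\,\Gamma(1+s^{-2})\,(4\pi\log n)^{(s^{-2}-1)/2}\,n^{-s^{-2}}.$$

**Theorem 2.** *As $n\to\infty$, uniformly for $c$ in compact subsets of $(0,c_{\max})$,*
$$\sup_{K(a,\eta)\ge c}S_n(a,\eta)\sim2p_n(b)=2\sqrt\beta\,\Gamma(\beta)\,(4\pi\log n)^{(\beta-1)/2}\,n^{-\beta}.$$

Long filters are not needed to beat the raw signal.

**Theorem 3.** *Let $0<c<c_{\max}$. Let $u_1,\dots,u_N\ge0$, with $u_k>0$ for some $k\ge2$. There is $v>0$ such that, for all small $\epsilon>0$, the filter proportional to $(1,\epsilon u_1,\dots,\epsilon u_N)$ with threshold $\eta_0-\epsilon v$ satisfies*
$$K>c\qquad\text{and}\qquad H>1/F(-\eta_0).$$

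For example, the smoothing $X_t+\epsilon(X_{t-1}+X_{t-2})$ works at every return level.

In §4 we show that the return constraint limits the variance of long averages of the signal. In §5 we bound survival probabilities in terms of these averages and prove Theorem 2. Theorems 1 and 3 are proved in §6. Two Gaussian integrals are evaluated in Appendix A.

The positive constants $C$ and $\kappa$ may change from line to line. They depend only on a compact interval containing $c$, and on the number $J$ of blocks when one is specified. In particular they do not depend on the strategy. The same holds for the phrase "for large $n$".

We use Slepian's inequality [14] in the following form. If two centered Gaussian vectors have the same variances, and every covariance of the first is at most the corresponding covariance of the second, then any set $\{x:x_i>h_i\text{ for all }i\}$ is at least as likely under the second.

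## 4. Properties of the correlation function

### 4.1. An exact formula

When $a_0>0$ we rescale, writing
$$U_t=\tilde X_t/a_0=X_t+M_t,\qquad\theta=\eta/a_0.$$
Here $M_t$ is measurable with respect to $\mathcal F_{t-1}=\sigma(X_s:s\le t-1)$.

**Lemma 1.** *If $a_0\le0$ then $K\le0$. If $a_0>0$ then*
$$K=c_{\max}\,\mathbb E\,\phi(M_t+\theta W_{t-1}).\tag{2}$$
*Every feasible strategy has $\operatorname{Var}U_t\le C$ and $\eta\le\theta\le C$.*

*Proof.* We have $K=\rho\,\mathbb E[W_tX_t]$. Condition on $\mathcal F_{t-1}$. If $a_0\le0$, then $W_t$ is a nonincreasing function of $X_t$, so $K\le0$. If $a_0>0$, the identity $\mathbb E[X_t\operatorname{sign}(X_t+m)]=2f(m)$ gives (2).

Since $\operatorname{Var}M_t=a_0^{-2}-1$, a feasible strategy satisfies
$$\gamma\le\mathbb E\phi(M_t+\theta)+\mathbb E\phi(M_t-\theta)=2a_0e^{-\eta^2/2}.$$
Hence $a_0\ge\gamma/2$ and $\eta^2\le2\log(2/\gamma)$. ∎

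Stationarity and Bessel's inequality give $\sum_s\operatorname{Cov}(X_t,U_s)^2\le\operatorname{Var}U_0$. So if $B$ is the average of $m$ consecutive values of $U$, then
$$|\operatorname{Cov}(X_t,B)|\le Cm^{-1/2}\quad\text{for all }t.\tag{3}$$

### 4.2. Estimating the cost of a slow component

Negative weights and hysteresis can cancel each other in (2). We show that they cannot hide a slow component of the signal. The reason is that $M_t$ and $W_{t-1}$ both increase along such a component.

**Lemma 2.** *Let $d>0$, $\theta\ge0$, $r,y_0\in\mathbb R$ and $A\ge|dy_0+r|+\theta$. Then*
$$\mathbb E\,\phi\big(d\xi+r+\theta\operatorname{sign}(\xi-y_0)\big)\le\frac1{\sqrt{1+d^2}}-\int_A^\infty\mathbb P(u-\theta<d|\xi|<u)\,u\phi(u)\,du.$$

*Proof.* Let $\psi(y)=dy+r+\theta\operatorname{sign}(y-y_0)$. The set $\{|\psi|<u\}$ is an interval of length at most $2u/d$. For $u>A$ it contains the jump, and its length is $2(u-\theta)/d$. Among intervals of a given length, the centered one has the largest Gaussian measure. Now integrate, using
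$$\phi(x)=\int_0^\infty\mathbf 1\{|x|<u\}\,u\phi(u)\,du,\qquad\mathbb E\phi(d\xi)=(1+d^2)^{-1/2}.\qquad∎$$

Let $s_n$ be the standard deviation of $\frac1n\sum_{t=1}^nU_t$.

**Lemma 3.** *For large $n$, every feasible strategy satisfies*
$$s_n\le b-\kappa\theta+Cn^{-1/2}.$$

*Proof.* Since $\theta\le C$, we may assume $s_n\ge b/2$. Put
$$\xi=\frac1{ns_n}\sum_{j=1}^nU_j,\qquad g(t)=\operatorname{Cov}(\xi,U_t).$$
By stationarity the sum defining $g(t)-g(t-1)$ telescopes, so $|g(t)-g(t-1)|\le C/n$. The average of $g(1),\dots,g(n)$ is $s_n$, so we can fix $t$ with $g(t)\ge s_n$. Then
$$g(t-k)\ge b/4\qquad\text{for }1\le k\le L:=\lfloor\kappa n\rfloor.$$
Let $d=\operatorname{Cov}(\xi,M_t)$. By (3), $d\ge s_n-Cn^{-1/2}$. In particular $b/4\le d\le C$. Write
$$M_t=d\xi+R,\qquad U_{t-k}=g(t-k)\xi+R_k.$$
The residuals $(R,R_1,\dots,R_L)$ are independent of $\xi$ and have bounded variances.

Let $W'$ be the position at time $t-1$ obtained by restarting the rule from $+1$ at time $t-L-1$. It can differ from $W_{t-1}$ only if $|U_{t-k}|\le\theta$ for all $1\le k\le L$. Given the past, each of these inequalities has probability at most $2F(\theta)-1\le1-\kappa$. Hence $\mathbb P(W'\ne W_{t-1})\le Ce^{-\kappa n}$.

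The position $W'$ is nondecreasing in each of $U_{t-1},\dots,U_{t-L}$, and equals $\operatorname{sign}U_{t-1}$ when $|U_{t-1}|>\theta$. So almost surely $W'=\operatorname{sign}(\xi-y_0)$, where $y_0$ is a function of the residuals satisfying
$$|g(t-1)y_0+R_1|\le\theta.$$
It follows that $\mathbb E|dy_0+R|\le C$. By Markov's inequality there is a constant $A$ such that $|dy_0+R|+\theta\le A$ with probability at least $1/2$.

Apply Lemma 2 conditionally on the residuals. Its integral is always nonnegative. On the event just described it is at least $\kappa\theta$, because the density of $d|\xi|$ is bounded below on $[0,A+1]$. By (2),
$$(1+b^2)^{-1/2}=\gamma\le(1+d^2)^{-1/2}-\kappa\theta+Ce^{-\kappa n}.$$
On $[b/4,C]$ the derivative of $x\mapsto(1+x^2)^{-1/2}$ lies in $[-1,-\kappa]$. The mean value theorem therefore gives $d\le b-\kappa\theta+Ce^{-\kappa n}$. Since $s_n\le d+Cn^{-1/2}$, the lemma follows. ∎

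## 5. Expected survival times

Put $P_n=\mathbb P(U_1>-\theta,\dots,U_n>-\theta)$. For a feasible strategy,
$$S_n\le P_n/F(-\eta)\le2e^{C\theta}P_n.\tag{4}$$

### 5.1. Comparison with block averages

The next lemma uses only the following properties:

- $(X_t,M_t)$ is a centered stationary Gaussian sequence, and $U_t=X_t+M_t$;
- $X_t$ is standard and independent of $\mathcal F_{t-1}=\sigma(X_{s-1},M_s:s\le t)$;
- $\operatorname{Var}U_t\le C$ and $0\le\theta\le C$.

**Lemma 4.** *Fix $J\ge1$. Let $B_j$ be the average of $U_t$ over $(j-1)m<t\le jm$. There is a constant $C_0$ such that, for large $m$ and every*
$$s\ge s_m+C_0\theta/\sqrt{\log m}+C_0m^{-1/5},\tag{5}$$
*we have*
$$P_{Jm}\le\mathbb E\prod_{j=1}^JF(sB_j/s_m)^m+Ce^{-\kappa m^{1/10}}.\tag{6}$$

*Proof.* We first reveal slightly noisy versions of the block averages. Let $T_j=B_j+m^{-1/4}\xi_j$, where the $\xi_j$ are new independent standard Gaussians. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $T=(T_1,\dots,T_J)$. Write
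$$U_t=\mu_t+\sigma_t\zeta_t,\qquad\mu_t=\mathbb E[U_t\mid\mathcal G_{t-1}],\qquad\sigma_t^2=\operatorname{Var}(U_t\mid\mathcal G_{t-1}).$$
Gaussian regression gives $\sigma_t^2=1-v^{\mathsf T}\Sigma^{-1}v$, where $v=\operatorname{Cov}(X_t,T)$ and $\Sigma=\operatorname{Cov}(T\mid\mathcal F_{t-1})$. The added noise ensures $\Sigma\ge m^{-1/2}\,\mathrm{Id}$, and (3) gives $|v|^2\le C/m$. Hence
$$1-Cm^{-1/2}\le\sigma_t\le1.$$
The $\zeta_t$ are independent standard Gaussians, since $\zeta_t$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$.

Let $z_t=(\mu_t+\theta)/\sigma_t$, so that $\mathbb P(U_t>-\theta\mid\mathcal G_{t-1})=F(z_t)$. Then
$$\Lambda=\prod_{t=1}^{Jm}\frac{\mathbf 1\{U_t>-\theta\}}{F(z_t)}\qquad\text{satisfies}\qquad\mathbb E[\Lambda\mid\mathcal G_0]=1.$$
Let $\bar z_j$ be the average of $z_t$ over block $j$. Since $\log F$ is concave,
$$\prod_{t=1}^{Jm}\mathbf 1\{U_t>-\theta\}\le\Lambda\prod_{j=1}^JF(\bar z_j)^m.$$

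Now $z_t=(U_t+\theta)/\sigma_t-\zeta_t$. So $\bar z_j-T_j-\theta$ is Gaussian with $L^2$ norm at most $Cm^{-1/4}$. The same is true of $T_j-B_j$. Each of these variables exceeds $m^{-1/5}$ with probability at most $Ce^{-\kappa m^{1/10}}$. We discard the exceptional events and use that $T$ is $\mathcal G_0$-measurable. With $u=\theta+2m^{-1/5}$, this gives
$$\begin{aligned}P_{Jm}&\le\mathbb E\prod_jF(T_j+\theta+m^{-1/5})^m+Ce^{-\kappa m^{1/10}}\\&\le\mathbb E\prod_jF(B_j+u)^m+Ce^{-\kappa m^{1/10}}.\end{aligned}$$

Finally, let $G_1,\dots,G_J$ be independent of each other and of everything else, with cdf $F^m$. The last expectation equals $\mathbb P(G_j\le B_j+u\text{ for all }j)$. For large $m$ we have $\mathbb P(G_j<\sqrt{\log m})\le e^{-m^{1/3}}$. If $\sqrt{\log m}\le G_j\le B_j+u$, then
$$B_j\ge(1-u/\sqrt{\log m})\,G_j>0.$$
When $C_0$ is large enough, (5) then implies $sB_j/s_m\ge G_j$. This proves (6). ∎

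### 5.2. Two Gaussian integrals

For $s$ in a compact subset of $(0,\infty)$ and large $n$, differentiation gives
$$\kappa\log n\le\partial_s\log p_n(s)\le C\log n.\tag{7}$$
Let $Z(\psi)=\xi\cos\psi+\xi'\sin\psi$. This process has covariance $\cos(\psi-\psi')$. For a compactly supported probability measure $\nu$ on $\mathbb R$, define
$$D(\nu)=\sqrt{\frac\beta{2\pi}}\int_{\mathbb R}\Big(\int e^{(y+z)^2/2}\,\nu(dy)\Big)^{-\beta}dz.$$
Then $D(\delta_0)=1$. By dominated convergence, $D$ is weakly continuous on the measures supported in any fixed compact interval.

**Lemma 5.** *Let $n\to\infty$ along any sequence of real numbers.*

1. *We have $\Psi_n(s):=\mathbb EF(s\xi)^n\sim p_n(s)$, uniformly for $s$ in compact subsets of $(0,\infty)$.*
2. *Let $s=b+o(1/\log n)$. Let $\nu_n\to\nu$ weakly, all being probability measures on a fixed compact interval. Then*
$$\mathbb E\exp\Big\{n\int\log F\Big(sZ\big(y/\sqrt{2\log n}\big)\Big)\nu_n(dy)\Big\}\sim p_n(b)\,D(\nu).$$

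Part 1 concerns the classical equicorrelated orthant probability; see [11], [13]. We prove both parts in Appendix A, since we need the uniformity.

### 5.3. Filters of finite memory

The first part of the next lemma is classical. It goes back to Fejér for $k=1$; see [1] and [15, Proposition 1].

**Lemma 6.**

1. *If $w$ is supported on $L$ consecutive integers and $k\ge1$, then $\sum_jw_jw_{j+k}\le\cos\big(\frac{\pi k}{L+2k}\big)\sum_jw_j^2$.*
2. *The strategy (1) has $K=c$. With $\omega=\pi/(N+1)$, it satisfies*
$$S_n\ge2\,\mathbb E\prod_{t=0}^nF\big(bZ(\omega t)\big)\qquad(0\le n\le N).\tag{8}$$

*Proof.* On sequences of length $q$, the quadratic form $\sum w_jw_{j+1}$ has largest eigenvalue $\cos\frac\pi{q+1}$, with eigenvector $\sin\frac{\pi j}{q+1}$. Apply this to each residue class modulo $k$, where $q\le L/k+1$. This proves part 1.

For the strategy (1), $M_t=b\sum_{k=1}^Nw_kX_{t-k}$, where $w$ is the unit half-sine vector. So $K=c$ by (2). The angle between $w$ and its shift by one step is $\omega$. By the triangle inequality, the angle between $w$ and its shift by $k\le N$ steps is at most $k\omega$. Hence
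$$\operatorname{Var}U_0=1+b^2,\qquad\operatorname{Cov}(U_0,U_k)\ge bw_k+b^2\cos k\omega\ge b^2\cos k\omega\quad(1\le k\le N).$$
Slepian's inequality, applied to $U_t$ and $X_t+bZ(\omega t)$ with $Z$ independent of $X$, gives (8). ∎

### 5.4. The tail of the survival time

*Proof of Theorem 2.* By Lemma 3, condition (5) holds for large $m=n$ with $s=b-\kappa\theta+Cn^{-1/5}$, after decreasing $\kappa$. We may also assume $\kappa\theta\le b/2$. Lemma 4 with $J=1$, Lemma 5(1) and (7) give
$$P_n\le(1+o(1))\,p_n(b)\,n^{-\kappa\theta}.$$
For large $n$, part of the last factor absorbs the factor $e^{C\theta}$ in (4). So, uniformly over feasible strategies,
$$S_n\le(2+o(1))\,p_n(b)\,n^{-\kappa\theta}.\tag{9}$$
For the lower bound, fix $n$ and let $N\to\infty$ in (8). The strategies (1) satisfy
$$\liminf_{N\to\infty}S_n\ge2\Psi_{n+1}(b),\tag{10}$$
and $\Psi_{n+1}(b)\sim p_n(b)$ by Lemma 5(1). ∎

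The argument also answers an extremal question about Gaussian sequences in general.

**Corollary 1.** *Fix $0<\gamma<1$. Among centered stationary Gaussian sequences with variance $1$ and one-step prediction error variance at least $\gamma^2$, the supremum of the probability that $n$ consecutive terms are positive is $(1+o(1))p_n(b)$. It is attained asymptotically by $\gamma X_t+\sqrt{1-\gamma^2}\,\xi$, with $\xi$ independent of $X$.*

*Proof.* Rescale the sequence so that its innovations $X_t$ are standard, and let $M_t$ be the predictor. Then $\operatorname{Var}M_t\le b^2$, so $s_n\le b+n^{-1/2}$. Lemma 4 with $J=1$ and $\theta=0$, Lemma 5(1) and (7) give the upper bound. For the stated example the probability is $\Psi_n(b)$. ∎

## 6. Solution to the optimization problem

### 6.1. Above the critical level

Let $c>c_*$, so that $\delta=\beta-1>0$. Summing (9) shows that $V(c)<\infty$.

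Given $\epsilon>0$, we use (9) for an upper bound, and (10) with Fatou's lemma for a lower bound. We obtain $n_0$, independent of $c$ near $c_*$, such that
$$(2-\epsilon)\sum_{n\ge n_0}p_n(b)\le V(c)\le n_0+(2+\epsilon)\sum_{n\ge n_0}p_n(b).$$
As $\delta\downarrow0$, the factor $b\,\Gamma(1+\beta)(4\pi)^{\delta/2}$ in $p_n(b)$ tends to $1$, and
$$\sum_{n\ge n_0}\frac{(\log n)^{\delta/2}}{n^{1+\delta}}=\Gamma(1+\delta/2)\,\delta^{-1-\delta/2}+O(1)\sim\frac1\delta.$$
Thus $V(c)\sim2/\delta$. Since $\delta=(2\gamma^2-1)/(1-\gamma^2)\sim4(c-c_*)/c_*$, this proves Theorem 1(1).

### 6.2. At the critical level

We first record two bounds for feasible strategies of memory $N$, valid for any fixed $c$. The first is
$$P_n\le Cp_n(b)\exp\big(-\kappa n^2\log n/N^2\big)\qquad\text{for large }n\le N.\tag{11}$$
By monotonicity it suffices to treat $n=2m$. An average of $m$ consecutive values of $U$ involves $N+m$ consecutive values of $X$. By Lemma 6(1), two adjacent such averages have correlation at most $\cos\frac{\pi m}{N+3m}$. Hence
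$$s_{2m}\le s_m(1-\kappa m^2/N^2).$$
Together with Lemma 3, this allows $s=b-\kappa n^2/N^2+Cn^{-1/5}$ in Lemma 4, for a single block of length $n$. Lemma 5(1) and (7) now give (11).

Blocks of length $N$ separated by gaps of length $N$ are independent. So $P_{2kN}\le P_N^k$. For large $N$ we have $P_N\le1/2$, and (4) and (11) give the second bound,
$$\sum_{n\ge N}S_n\le CNP_N\le CN^{1-\kappa}p_N(b).\tag{12}$$

Now let $c=c_*$, so that $p_n(b)=1/n$. By (9) and (12), $V_N(c_*)\le(2+o(1))\log N$.

For the strategy (1), take any sequence $n=n(N)$ with $\log N\le n\le N/\log N$. Then $\omega n\sqrt{2\log(n+1)}\to0$. So (8) and Lemma 5(2), with $\nu=\delta_0$, give $S_n\ge(2-o(1))/n$. As the sequence was arbitrary, this is uniform over the range. Summing gives $H\ge(2-o(1))\log N$, which proves Theorem 1(2).

### 6.3. Below the critical level

Let $\beta<1$. Put
$$\ell=\frac N{\pi\sqrt{2\log N}},$$
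and let $\nu_u$ be the uniform distribution on $[0,u]$. Fix $u>0$ and set $n=\lfloor u\ell\rfloor$. We claim that every sequence of feasible strategies of memory $N$ satisfies
$$\limsup_{N\to\infty}\frac{S_n}{p_\ell(b)}\le2u^{-\beta}D(\nu_u).\tag{13}$$

Along those $N$ with $\theta\ge(\log N)^{-1/2}$, the ratio tends to zero by (9). We may therefore assume $\theta\to0$, so that $S_n\le(2+o(1))P_n$.

Fix $J$, and put $m=\lfloor n/J\rfloor$ and $\omega'=\pi/(N+2n)$. Lemma 6(1), with $L=N+m$ and lag $|i-j|m$, gives
$$\operatorname{Corr}(B_i,B_j)\le\cos\big((i-j)m\omega'\big),\qquad1\le i,j\le J.$$
By Lemma 3, we may take $s=b+Cm^{-1/5}$ in (6). The expectation in (6) is the probability that $sB_j/s_m\ge G_j$ for all $j$. Slepian's inequality, applied conditionally on the $G_j$, yields
$$P_n\le P_{Jm}\le\mathbb E\prod_{j=1}^JF\big(sZ(jm\omega')\big)^m+Ce^{-\kappa m^{1/10}}.$$
Here $jm\omega'\sqrt{2\log(Jm)}\to ju/J$. By Lemma 5(2), the right side is asymptotic to $u^{-\beta}p_\ell(b)D(\nu_{u,J})$, where $\nu_{u,J}$ is uniform on $\{ju/J:1\le j\le J\}$. Letting $J\to\infty$ proves (13).

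For the strategy (1), the empirical distribution of $\omega t\sqrt{2\log(n+1)}$, $0\le t\le n$, converges to $\nu_u$. So (8) and Lemma 5(2) give the matching bound
$$\liminf_{N\to\infty}\frac{S_n}{p_\ell(b)}\ge2u^{-\beta}D(\nu_u).\tag{14}$$

It remains to integrate, using $H=\ell\int_0^\infty S_{\lfloor u\ell\rfloor}\,du$. Fix $\delta>0$ and let $N$ be large.

- By (9), the terms with $n<\delta\ell$ contribute at most $C\delta^{1-\beta}\ell p_\ell(b)$.
- By (11), the terms with $\delta\ell\le n\le N$ satisfy $S_n\le C_\delta\,p_\ell(b)e^{-\kappa n^2/\ell^2}$.
- By (12), the terms with $n>N$ contribute $o(\ell p_\ell(b))$.

We may thus apply the reverse Fatou lemma to (13), along a sequence of nearly optimal strategies, and let $\delta\to0$. Fatou's lemma applies to (14). Both $V_N(c)$ and the value of $H$ for the strategy (1) are therefore asymptotic to
$$2\ell p_\ell(b)\int_0^\infty u^{-\beta}D(\nu_u)\,du=2\ell p_\ell(b)\sqrt{\frac\beta{2\pi}}\,I_\beta=\sqrt{\frac2\pi}\,\Gamma(1+\beta)\,I_\beta\Big(\frac\ell{\sqrt{4\pi\log\ell}}\Big)^{1-\beta}.$$
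Since $\ell/\sqrt{4\pi\log\ell}\sim N/((2\pi)^{3/2}\log N)$, the proof of Theorem 1 is complete. ∎

### 6.4. Small amounts of smoothing

*Proof of Theorem 3.* Put $q=F(-\eta_0)\in(0,1/2)$ and $f_0=f(\eta_0)$. Define
$$v_-=2f_0\sum_ku_k(1-2q)^{k-1},\qquad v_+=2f_0\sum_ku_k(1-q)^{k-1}.$$
The hypothesis on $u$ gives $0<v_-<v_+$. Choose $v$ strictly between them.

We consider the return first. Here $M_t=\epsilon\sum u_kX_{t-k}$ and $\theta=\eta_0-\epsilon v+O(\epsilon^2)$. As $\epsilon\to0$, $W_{t-1}$ converges almost surely to the position $W^0_{t-1}$ of the raw strategy. Conditioning on the last time the raw signal was outside the no-trade zone gives
$$\mathbb E[W^0_{t-1}X_{t-k}]=2f_0(1-2q)^{k-1}.$$
By (2), $K=c_{\max}\mathbb E\phi(\theta+W_{t-1}M_t)$. Since $\phi''$ is bounded, Taylor's formula gives
$$K=c+\epsilon\,c\,\eta_0(v-v_-)+o(\epsilon).\tag{15}$$

Next we consider the survival time. The lag-$k$ correlation of $\tilde X$ is $r_k=\epsilon u_k+O(\epsilon^2)$, and it is nonnegative. Each $S_n$ is a smooth function of $(r_1,\dots,r_N,\eta)$ near $r=0$. We use Plackett's identity [12]: at independence, the derivative of $\mathbb P(\tilde X_l>h_l\text{ for all }l)$ in the correlation of coordinates $i$ and $j$ is $f(h_i)f(h_j)\prod_{l\ne i,j}F(-h_l)$. So at $r=0$ and $\eta=\eta_0$,
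$$\frac{\partial S_n}{\partial r_k}=\frac{f_0^2}q\Big[(1-q)^{n-1}+(n-k)\,q\,(1-q)^{n-2}\Big]\mathbf 1\{n\ge k\}.$$
The sum over $n$ is $2f_0^2(1-q)^{k-1}/q^2$.

By Slepian's inequality, each $S_n$ is at least its value for the raw signal at the same threshold $\eta_0-\epsilon v$. Fatou's lemma, applied to these nonnegative differences divided by $\epsilon$, gives
$$H\ge\frac1{F(-\eta_0+\epsilon v)}+\epsilon\frac{f_0}{q^2}v_++o(\epsilon)=\frac1q+\epsilon\frac{f_0}{q^2}(v_+-v)+o(\epsilon).$$
Together with (15), this proves the theorem. ∎

To first order an EMA perturbs only the first lag, for which $v_-=v_+$. This equality is the Lagrange condition of [8]. It fails at every other lag.

**Remark 2.** Let $\lambda=\mathbb P(W_t\ne W_{t-1})$ be the long-run trading frequency. Since $-W_{t-1}X_t$ is a standard Gaussian,
$$K=2\rho\,\mathbb E[-W_{t-1}X_t;\ W_t\ne W_{t-1}]\le2\rho f(F^{-1}(\lambda)).$$
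So every feasible strategy has $\lambda\ge F(-\eta_0)$, with equality for the raw strategy. This is in substance the white noise case of [6]. The half-sine strategy gains survival time through rare, very long holding periods. This is the length bias familiar from renewal theory [7].

## 7. Directions for future investigation

1. *The value above the critical level.* For fixed $c_*<c<c_{\max}$ we have shown that $1/F(-\eta_0)<V(c)<\infty$. We have not determined $V(c)$, or whether the supremum is attained.

2. *Moderate memory.* Theorem 1 is asymptotic, and the small parameter in its proof is $1/\sqrt{\log N}$. It does not say how long the half-sine filter must be before it overtakes the raw strategy.

## Appendix A. Proof of Lemma 5

*Part 1.* Let $G$ have cdf $F^n$. Then $\Psi_n(s)=\mathbb EF(-G/s)$, and $F(-G)$ has density $n(1-x)^{n-1}$ on $(0,1)$. Hence
$$\Psi_n(s)=\int_0^nQ(v/n)\,(1-v/n)^{n-1}dv,\qquad Q(x)=F\big(F^{-1}(x)/s\big).$$
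Put $\lambda=s^{-2}$. The Mills ratio asymptotics $F(-x)\sim f(x)/x$ give
$$Q(x)\sim s\,\big(4\pi\log(1/x)\big)^{(\lambda-1)/2}x^\lambda\qquad(x\downarrow0),$$
uniformly for $s$ in compact sets.

The range $v>\sqrt n$ contributes at most $e^{-\sqrt n}$. For $v\le\sqrt n$ and large $n$,
$$\tfrac12\le\frac{\log(n/v)}{\log n}\le1+|\log v|,\qquad(1-v/n)^{n-1}\le e^{-v/2}.$$
Dominated convergence therefore applies along any convergent sequence of values of $s$. Since $\int_0^\infty v^\lambda e^{-v}dv=\Gamma(1+\lambda)$, part 1 follows.

*Part 2.* Put $x_n=\sqrt{2\log n}$, and let $\Phi_n$ be the variable under the expectation. Translating $\nu_n$ does not change $\mathbb E\Phi_n$, because $Z$ is stationary. Translating $\nu$ does not change $D(\nu)$. By the intermediate value theorem, a bounded translation achieves
$$\int\sin(y/x_n)\,\nu_n(dy)=0.$$
It suffices to argue along subsequences on which these translations converge. So we assume this identity, and then $\nu$ has mean zero.

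Concavity of $\log F$ gives
$$\Phi_n\le F\Big(s\xi\int\cos(y/x_n)\,\nu_n(dy)\Big)^n.$$
Thus for large $n$ the event $\xi\le0$ contributes at most $2^{-n}$, and $\Phi_n\le F(s\xi)^n$ on $\xi>0$.

Let $\mathbb P_n^*$ be the probability measure with density $F(s\xi)^n/\Psi_n(s)$. Under it, $\xi'$ is still a standard Gaussian independent of $\xi$. By part 1, the variable $E_n=-n\log F(s\xi)$ satisfies
$$\mathbb E_n^*e^{-hE_n}=\frac{\Psi_{(1+h)n}(s)}{\Psi_n(s)}\to(1+h)^{-\beta}\qquad(h\ge0).$$
So $E_n$ converges in law to a Gamma variable of shape $\beta$. In particular $s\xi/x_n\to1$ in $\mathbb P_n^*$-probability.

It follows that, in probability and uniformly for bounded $y$,
$$sZ(y/x_n)=s\xi-\frac{y^2/2-b\xi'y+o(1)}{x_n}.$$
By the Mills ratio, $\log F(x-h/x_n)/\log F(x)\to e^h$ when $x/x_n\to1$, uniformly for bounded $h$. Therefore, in probability,
$$\frac{\Phi_n}{F(s\xi)^n}=e^{-E_n(L-1)}+o(1),\qquad L=\int e^{y^2/2-b\xi'y}\,\nu(dy)\ge1.$$
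The ratio is at most $1$ on $\xi>0$. Bounded convergence gives $\mathbb E\Phi_n/\Psi_n(s)\to\mathbb EL^{-\beta}$.

The variable $z=-b\xi'$ has density $\sqrt{\beta/(2\pi)}\,e^{-\beta z^2/2}$, so $\mathbb EL^{-\beta}=D(\nu)$. Finally, $\Psi_n(s)\sim p_n(b)$ by part 1 and (7). ∎
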